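# A Short Proof of the Chekuri–Bender Makespan Bound for Uniformly Related Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Chekuri and Bender. The problem is to schedule $n$ partially ordered jobs without preemption on $m$ machines of $K$ distinct speeds, so that the last job finishes as early as possible. Chekuri and Bender obtained a combinatorial $6K$ approximation, and hence an $O(\log m)$ approximation, by splitting the jobs into chains and allocating the chains to speeds. We observe that the longest-processing-time rule for independent jobs can do the allocation. One summation then replaces the central induction of their proof, and the ratio improves to $4K$. The running time is unchanged: for a transitively closed input with $m\le n$ it is $O(n^3)$, or $O(n^2\sqrt n)$ if all jobs have the same size. The guarantees hold even against the preemptive optimum. We also deduce the $6K$ bound for their original algorithm.

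## 1 Introduction

Graham [5] proved that list scheduling approximates the makespan of precedence constrained jobs on identical machines within a factor of 2. Our subject is the version with speeds, known as $Q|prec|C_{\max}$. Job $j$ has size $p_j>0$, and the machines have speeds $s_1\ge\dots\ge s_m>0$. If job $j$ runs on machine $i$, it occupies that machine for $p_j/s_i$ consecutive time units. A job may start only after its predecessors in a given partial order have finished. We wish to minimize the last completion time $C_{\max}$.

Jaffe [8] obtained a ratio of $O(\sqrt m)$. Chudak and Shmoys [3] rounded a linear program to get $K+2\sqrt K+1$ for $K$ distinct speeds, and $O(\log m)$ in general. Li [9] improved the latter to $O(\log m/\log\log m)$, again through a linear program. Chekuri and Bender [2, Theorem 4] showed that a ratio of $6K$ can be reached combinatorially in $O(n^3)$ time, or in $O(n^2\sqrt n)$ time for jobs of equal size. This is the theorem we reprove. The linear programming arguments give better ratios but do not supply these running times.

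Chekuri and Bender repeatedly remove a longest chain, compute a lower bound from the chains, and fill the speed classes in turn up to four times that bound. The main work, their Lemma 1, is to show that every chain finds room in a class that is fast enough for it. They prove two assertions by a simultaneous induction, whose step combines two volume estimates with a case distinction on the number of machines.

We avoid that lemma. We treat the chains as independent jobs and place them by the longest-processing-time (LPT) rule. This rule has no threshold, computes no lower bound, and cannot run out of room. A single bound on its machine loads shows both that no class is overloaded and that no chain is given too slow a speed.

The closest earlier work besides [2] is that of Woeginger [11]. He showed that LPT is within $2-1/m$ of the preemptive optimum for independent jobs (see also [10]), and derived a 2 approximation when the order is a disjoint union of chains. Our Lemma 1 is his bound with the constant 2. Theorem 1 is from [3], and Theorem 2 and Lemma 2 are from [2]. Our contribution is the observation, new to our knowledge, that these four facts already give the theorem for arbitrary orders. Each takes a few lines, and we prove all of them.

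Section 2 treats list scheduling and Section 3 the lower bound. Section 4 contains the algorithm and its analysis.

## 2 Preliminaries

We use the notation of [2, 3]. The distinct speeds are $\bar s_1>\dots>\bar s_K$, and *class* $k$ consists of the $m_k$ machines of speed $\bar s_k$. A *chain* is a totally ordered set of jobs, and its *length* $|P|$ is the sum of their sizes. We write $C^*_{\max}$ for the optimal makespan with preemption allowed, which is at most the non-preemptive optimum.

Running times count arithmetic operations and comparisons. As in [2], the order is given transitively closed. Otherwise its closure can be computed first, in $O(n^3)$ time by graph search or in $O(n^{2.38})$ time by fast matrix multiplication [4]. For the running times we also assume $m\le n$, since no schedule gains from using more than the $n$ fastest machines.

Suppose each job $j$ has been assigned a class $k(j)$. Put

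$$D_k=\frac{1}{m_k\bar s_k}\sum_{j:\,k(j)=k}p_j,\qquad C=\max_{\text{chains }Q}\ \sum_{j\in Q}\frac{p_j}{\bar s_{k(j)}}.$$

*Speed based list scheduling* starts a job whenever its predecessors have finished and a machine of its class is idle, breaking ties arbitrarily. It takes $O(n^2)$ time: keep a count of unfinished predecessors for each job and a list of idle machines for each class, and scan the jobs at time 0 and after each completion.

**Theorem 1 (Chudak and Shmoys).** *For every assignment, speed based list scheduling gives $C_{\max}\le C+\sum_{k=1}^K D_k$.*

*Proof.* Begin at a job that finishes last, and keep moving to a last-finishing predecessor until there is no predecessor. The jobs visited form a chain, so they run for a total time of at most $C$. At every other moment before $C_{\max}$, the next job of this chain is ready but waiting, so all machines of its class are busy. Class $k$ is fully busy for a total time of at most $D_k$. ∎

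It therefore suffices to find an assignment that makes both $C$ and the $D_k$ small.

## 3 The lower bound

A chain can use only one machine at a time. A few long chains thus force a long schedule, however many machines there are. The following definitions from [2] measure this effect.

**Definition 1.** A *maximal chain decomposition* $P_1,\dots,P_r$ is a partition of the jobs in which each $P_t$ is a longest chain among the jobs outside $P_1\cup\dots\cup P_{t-1}$. In particular, $|P_1|\ge\dots\ge|P_r|$.

**Definition 2.** For such a decomposition, let

$$W_t=|P_1|+\dots+|P_t|,\qquad S_t=s_1+\dots+s_{\min\{t,m\}},\qquad B=\max_{1\le t\le r}\frac{W_t}{S_t}.$$

This $B$ equals the bound $\max\{AL,L_{\mathcal P}\}$ of [2]. For independent chains it goes back to Horvath, Lam, and Sethi [7].

**Theorem 2 (Chekuri and Bender).** $B\le C^*_{\max}$.

*Proof.* In any schedule, preemptive or not, at most $t$ jobs of $P_1\cup\dots\cup P_t$ run at once. Together they are processed at rate at most $S_t$, so $W_t\le S_tC^*_{\max}$. ∎

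The next theorem is needed only for the running time. Its second part is stated in [2] without details, and a proof appears in Cardinal et al. [1, Appendix A]. We include one that uses phases in the manner of Hopcroft and Karp [6].

**Theorem 3.** *Finding a maximal chain decomposition takes $O(n^3)$ time in general, and $O(n^2\sqrt n)$ time when all jobs have the same size.*

*Proof.* Dynamic programming in topological order finds a longest chain ending at each remaining job in $O(n^2)$ total time. At most $n$ repetitions give the first bound.

For equal sizes, we remove all chains of one length in a single phase. At the start of a phase, let the *level* of a job be the number of jobs in a longest remaining chain ending at it, and let $H$ be the top level. The chains of $H$ jobs are exactly the paths from level $H$ to level 1 that always step to a predecessor one level down. From each job of level $H$ in turn, search depth first along such steps, never entering a job already visited in this phase. On reaching level 1, remove the current path as the next chain and move to the next starting job.

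The search backs out of a job only when all its steps lead to jobs already removed or backed out of. By induction, such a job has no remaining route to level 1. The phase therefore leaves no chain of $H$ jobs, and it costs $O(n^2)$ time. Different phases remove chains of different sizes, so $d$ phases remove at least $1+\dots+d$ jobs. Hence there are at most $\sqrt{2n}$ phases. ∎

## 4 The approximation algorithm

The algorithm in Figure 1 places each chain on the machine where it would finish first if there were no constraints between chains. This placement serves only to choose the classes. The list schedule then enforces all the precedence constraints.

> 1. Find a maximal chain decomposition $P_1,\dots,P_r$. Set $L_i=0$ for every machine $i$.
> 2. **For** $t=1,\dots,r$: choose a machine $i$ minimizing $(L_i+|P_t|)/s_i$, add $|P_t|$ to $L_i$, and assign the jobs of $P_t$ to the class of $i$.
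> 3. Run speed based list scheduling.

**Fig. 1.** Algorithm Chain-LPT

**Lemma 1.** *Throughout Chain-LPT, $L_i\le 2Bs_i$ for every machine $i$.*

*Proof.* Let $F$ be the minimum found for $P_t$. Just before $P_t$ is placed, every machine satisfies $Fs_i\le L_i+|P_t|$, and the loads add up to less than $W_t$. Summing over the $\min\{t,m\}$ fastest machines gives

$$F\,S_t\ \le\ W_t+t\,|P_t|\ \le\ 2W_t\ \le\ 2B\,S_t,$$

because $P_t$ is a shortest chain among the first $t$. So $F\le 2B$, and the new load of the chosen machine $i$ is $Fs_i\le 2Bs_i$. ∎

**Lemma 2.** *If each $P_t$ is assigned as a whole to a class $k$ with $|P_t|\le 2B\bar s_k$, then $C\le 2KB$.*

*Proof.* Take any chain $Q$ and any class $k$ that it meets. Let $P_t$ be the first chain of the decomposition assigned to $k$. The jobs of $Q$ in class $k$ form a chain that avoids $P_1,\dots,P_{t-1}$, so their total size is at most $|P_t|\le 2B\bar s_k$. Each class thus contributes at most $2B$ to the running time of $Q$. ∎

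**Theorem 4.** *For any partial order and $K$ distinct speeds, Chain-LPT produces a non-preemptive schedule with*

$$C_{\max}\le 4KB\le 4K\,C^*_{\max}.$$

*Under the input conventions of Section 2 it takes $O(n^3)$ time, and $O(n^2\sqrt n)$ time when all jobs have the same size.*

*Proof.* Summing Lemma 1 over the machines of class $k$ gives $D_k\le 2B$. A chain placed on machine $i$ has length at most $L_i\le 2Bs_i$, so Lemma 2 gives $C\le 2KB$. Theorems 1 and 2 now give the two inequalities. Steps 2 and 3 take $O(n^2)$ time, and Theorem 3 covers step 1. ∎

For arbitrary speeds we use the rounding of [3].

**Corollary 1.** *Within the same time bounds, $Q|prec|C_{\max}$ can be approximated to a factor of $8(\lceil\log_2 m\rceil+1)$, even against the preemptive optimum.*

*Proof.* Discard the machines slower than $s_1/m$, and round each other speed down to the form $s_1/2^a$ with $a$ an integer. At most $\lceil\log_2m\rceil+1$ speeds remain. Use primes for the new instance. The first speed is unchanged, each other retained speed loses at most a factor of 2, and the discarded speeds add up to at most $s_1$. Hence

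$$S_t\le s_1+2(S'_t-s_1)+s_1=2S'_t,$$

so $B'\le 2B\le 2C^*_{\max}$. Apply Theorem 4 to the new instance. The resulting start times remain feasible at the true speeds. ∎

This completes the proof of the main result. The subsections below record three further consequences.

### 4.1 The Original Allocation

Lemma 1 also yields the theorem of [2] for the algorithm analyzed there. That algorithm, Chain-Alloc, considers $k=1,\dots,K$ in turn. It gives class $k$ the longest initial run of unallocated chains whose total length is at most $4Bm_k\bar s_k$.

**Theorem 5 (Chekuri and Bender).** *Chain-Alloc leaves no chain unallocated. Followed by speed based list scheduling, it gives $C_{\max}\le 6KB\le 6K\,C^*_{\max}$ within the time bounds of Theorem 4.*

*Proof.* Call a chain $P$ of the decomposition *good* if Chain-Alloc gives it a class $k$ with $|P|\le 2B\bar s_k$. Suppose $P_t$ is the first chain that is not good, and let $U=\{k:|P_t|\le 2B\bar s_k\}$. By Lemma 1, Chain-LPT fits all of $P_1,\dots,P_t$ into the classes of $U$, so

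$$W_t\le 2B\sum_{k\in U}m_k\bar s_k.$$

The classes of $U$ come first, and Chain-Alloc puts $P_t$ in none of them. So each $k\in U$ stopped at a chain $P_a$, with $a\le t$, that did not fit. Either $a=t$, or $P_a$ is good and went to a slower class. In both cases $|P_a|\le 2B\bar s_k$. Class $k$ therefore received at least $4Bm_k\bar s_k-2B\bar s_k\ge 2Bm_k\bar s_k$ units, all from chains before $P_t$. Summing over $U$ gives $W_t-|P_t|\ge W_t$, a contradiction.

Thus every chain is good, and Lemma 2 gives $C\le 2KB$. Since $D_k\le 4B$ by construction, Theorems 1 and 2 give the bound. Once the decomposition is known, computing $B$ and allocating the chains take $O(n)$ time. ∎

### 4.2 Release Dates

If the jobs have release dates, build the schedule without them and delay it by the largest release date. The delay is at most the optimal makespan, so each ratio grows by at most 1.

**Theorem 6.** *The problem $Q|prec,r_j|C_{\max}$ has a $(4K+1)$ approximation and an $O(\log m)$ approximation within the time bounds of Theorem 4.*

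### 4.3 Scheduling Chains

If the order is a disjoint union of chains, these chains are its maximal decomposition. Each machine can then run the chains placed on it in step 2 one after another. By Lemma 1, all of them finish by time $2B$. This recovers Woeginger's 2 approximation [11], which improves on the ratio of 6 in [2].

## 5 Conclusions

After a maximal chain decomposition, assigning speeds is a load balancing problem for independent jobs, and LPT solves it well enough. This removes the main lemma from the proof of Chekuri and Bender and lowers their ratio from $6K$ to $4K$. Linear programming still gives the better ratios [3, 9]. We do not know whether an equally simple combinatorial algorithm can match Li's $O(\log m/\log\log m)$.
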